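# Scheduling In-Band Network Telemetry for Federated Learning: Tight Competitive Ratios against Slowly Re-Provisioned Schedules

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jin et al. formulated the joint control of in-band network telemetry and federated learning as an online integer program. Their competitive ratio can grow linearly with $\rho$, the ratio of the largest to the smallest flow rate. We determine the best ratio for their program with $m$ flows. We assume that the rate range is known, that current rates are visible, and that capacity is fixed before each interval. The average capacity violation must vanish as the number and length of the intervals grow. The benchmark is any offline schedule whose number of virtual-machine starts obeys a known sublinear bound. With no limit on running time, the best ratio is $\Theta(\min\{\rho,\sqrt\rho+\ln m\})$. When $\ln m=o(\rho)$, it is $(1+o(1))(\ln m+\sqrt{\ln^2m+\rho})/2$ for randomized algorithms, with $4\rho$ replacing $\rho$ for deterministic ones. A polynomial-time version loses a set-cover factor in the logarithmic terms only. If the variation of the rates within intervals also obeys a known sublinear bound, this version has ratio $2+\varepsilon$, and no constant below 2 holds for all networks. Without a restriction on the benchmark, order $\rho$ is optimal.**

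***Index Terms*—Online Provisioning, In-Band Network Telemetry, Federated Learning, Competitive Analysis, Lower Bounds**

## I. Introduction

In-Band Network Telemetry (INT) [2] lets ordinary packets record the state of the switches they visit. Federated learning [5] lets several sites train one model on these records without sharing them. An operator who combines the two must decide which flows carry telemetry, how many virtual machines (VMs) process it, and when models are aggregated. Jin et al. [1] cast these decisions as one online program. Three features make it difficult.

First, capacity is committed for a whole interval, while flows are selected slot by slot. The operator cannot tell where the load will concentrate.

Second, a flow skipped in one slot must be measured in the next. A small saving now may force a measurement at a much higher rate.

Third, starting a VM has a cost, so capacity cannot follow every change in demand.

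Existing results leave the price of these features open. The main theorem of [1, Theorem 4] reads
$$\mathbb E[\mathcal P]\le\gamma_2\mathcal P^*+O(\Psi_\tau+(T/\tau)^{\gamma_1}).$$
Here $\mathcal P^*$ is the offline optimum, $T$ is the horizon, $\tau$ is the interval length, and the additive term is sublinear. The factor $\gamma_2$ is at least the ratio of the largest to the smallest non-switching cost of an interval. The decision domain must contain enough capacity for the top rate, so $\gamma_2$ is $\Omega(\rho)$ in the worst case. The proof invokes dynamic regret bounds such as [6], which are sublinear when minimizers and constraints vary sublinearly. We know of no better ratio, and no lower bound, for this program.

In this paper, we make the variation explicit. Let $D$ be the number of VMs started by the offline benchmark, and let $J$ be the total variation of the rates within intervals. One algorithm achieves all the upper bounds in Table I, up to an additive $o(T)$. Its step size is tuned to the bound on $D$, or on $D+J$.

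**TABLE I: Best ratio with vanishing average violation**

| Restriction | Best ratio | Result |
|---|---|---|
| $D=o(T)$ | $\Theta(\min\{\rho,\sqrt\rho+\ln m\})$ | Theorem 3 |
| $D=o(T)$, $\ln m=o(\rho)$, randomized | $(1+o(1))\frac{\ln m+\sqrt{\ln^2m+\rho}}2$ | Theorem 3 |
| $D=o(T)$, $\ln m=o(\rho)$, deterministic | $(1+o(1))\frac{\ln m+\sqrt{\ln^2m+4\rho}}2$ | Theorem 3 |
| $D+J=o(T)$, supremum over $m,\rho$ | $2$ (infimum over algorithms) | Theorems 2, 4 |
| None | $\Theta(\rho)$ | Theorems 2, 5 |

The first three rows use an exact set-cover oracle. In polynomial time we obtain $\sqrt\rho/2+O(\alpha\ln(\alpha m\rho))$, where $\alpha$ is the factor of greedy set cover. The last two rows are attained in polynomial time. The last row shows that some restriction on the benchmark is necessary for any ratio $o(\rho)$.

Further, our feasibility guarantee needs neither Slater's condition nor bounded variation. The covering, triggering and convergence constraints hold exactly. The capacity constraint holds in all but a vanishing expected fraction of the intervals.

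The building blocks come from online search [14, 15], online load balancing [16, 17] and online gradient methods [7]. Our contribution is to couple them through one quantity, the load above the minimum rate, and to construct networks on which the resulting constant is optimal.

## II. System Model and Problem Formulation

### A. System Settings and Models

We use the model of [1], with indices rearranged. For a nonnegative vector, $|\cdot|$ is the sum of its entries. We write $[a]^+=\max\{a,0\}$.

**Telemetry:** There are $m$ flows and at least one switch, and each switch is passed by some flow. There are $N$ intervals of $\tau\ge2$ slots, and $T=N\tau$. In slot $k$ of interval $t$, flow $f$ offers telemetry at rate $u_{tkf}\in[L,\rho L]$, measured in units of VM capacity. The constants $L>0$ and $\rho\ge2$ are known. The number $d_{tkf}$ measures the change in the data of $f$. It is seen only if $f$ is measured.

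**Control Decisions:** The bit $x_{tkf}$ activates INT on a flow, $y_{tf}$ counts its VMs, and the bit $z_t$ triggers a model aggregation. The *load* of flow $f$ is $\ell_{tf}=\sum_ku_{tkf}x_{tkf}$.

**Information:** The vector $y_t$ is chosen before interval $t$. The vector $x_{tk}$ may depend on the rates of its own slot, as the problem statement in [1] permits, but not on later inputs. Randomized algorithms face an oblivious adversary.

### B. Problem Formulation and Challenges

**Control Problem $\mathbb P$:** With $y_0=0$ and nonnegative prices, minimize
$$\mathcal P=\sum_{t=1}^N\Big(c_0|\ell_t|+c_2|y_t|+w_tz_t+c_1\big|[y_t-y_{t-1}]^+\big|\Big)$$
subject to
$$\begin{aligned}
&\ell_{tf}\le y_{tf},&&(1)\\
&\textstyle\sum_{f\text{ passes }i}x_{tkf}\ge1\quad\text{for every switch }i,&&(2)\\
&|x_{t,k-1,f}\,d_{t,k-1,f}-\theta|\le Mx_{tkf}+\xi,\quad x_{tkf}\le z_{t+1}\quad(2\le k\le\tau),&&(3)\\
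&\textstyle\sum_tz_t\ge K,&&(4)\\
&x_{tkf},z_t\in\{0,1\},\quad y_{tf}\in\mathbb Z_{\ge0}.&&(5)
\end{aligned}$$
As in [1], $M$ is large, $0\le\xi<\theta$, and the second part of (3) applies for $t<N$. The number $K\le N$ is the count of aggregations required for convergence. We scale prices so that $c_0+c_2=1$.

Say that $f$ has an *alarm* in slot $k\ge2$ if $|d_{t,k-1,f}-\theta|>\xi$. Because $\xi<\theta$, the first part of (3) is equivalent to
$$x_{t,k-1,f}+x_{tkf}\ge1,\qquad x_{tkf}=1\text{ at every alarm}.\tag{6}$$
Also, (2) and (3) force $z_t=1$ for $t\ge2$. Hence it is optimal to set these bits, and to set $z_1=1$ exactly when $K>N-1$.

**Benchmark:** For a feasible schedule $\mathcal S^*=(x^*,y^*,z^*)$ with loads $\ell^*$, define
$$D=\sum_t\big|[y^*_t-y^*_{t-1}]^+\big|,\qquad J=\sum_{t,f}J_{tf},\qquad J_{tf}=\sum_{k=2}^\tau|u_{tkf}-u_{t,k-1,f}|.$$
A small $D$ restricts only the provisioning. The benchmark's flow selections may change arbitrarily in every slot.

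**Algorithmic Goal:** Consider online algorithms that always satisfy (2)–(5), and set
$$\mathrm{Vio}=\sum_{t,f}\big[\mathbb E(\ell_{tf}-y_{tf})\big]^+.$$
Call $\gamma$ *attainable* for $(m,\rho)$ if, for every network with $m$ flows and all other parameters, some such algorithm satisfies
$$\mathrm{Vio}=o(T),\qquad\mathbb E[\mathcal P]\le\gamma\,\mathcal P(\mathcal S^*)+o(T)$$
for every feasible $\mathcal S^*$ with *constant* provisioning. The $o(T)$ terms are uniform over inputs as $N,\tau\to\infty$.

This requirement is deliberately weak, which strengthens the lower bounds. Our upper bounds cover every feasible $\mathcal S^*$ and bound the expected overflow itself.

## III. Algorithm Design

**Preliminaries:** Let $\sigma=1/4$ for the randomized algorithm and $\sigma=1$ for the deterministic one. Define
$$\Gamma_\sigma(\lambda)=\frac{\lambda+\sqrt{\lambda^2+4\sigma\rho}}2\qquad(\lambda\ge0).$$
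This is the positive root of $\Gamma=\lambda+\sigma\rho/\Gamma$. It is increasing and 1-Lipschitz in $\lambda$, and it lies between $\max\{\lambda,\sqrt{\sigma\rho}\}$ and $\lambda+\sqrt{\sigma\rho}$.

A *cover* is a set of flows satisfying (2). We use a polytope $Q\subseteq[0,1]^m$ that contains all covers, together with an oracle. Given prices $\pi\ge0$, the oracle returns a cover of price at most $\alpha\min_{x\in Q}\pi^\top x$. There are two choices.

- **Exact:** $Q$ is the convex hull of the covers, and $\alpha=1$. This may take exponential time.
- **Polynomial-time:** $Q$ is the linear relaxation of (2). Greedy set cover gives $\alpha=1+\ln n_0$, where $n_0$ is the largest number of switches on a flow [18].

Set
$$G=\ln\big(m(1+\alpha\rho)\big),\qquad\Lambda=\alpha\big(G+\ln(G+1)+2\big),\qquad\kappa=\Gamma_\sigma(\Lambda+2).$$
Thus $\kappa=2+\Lambda+\sigma\rho/\kappa$. The tunable parameters are a step size $\eta\in[1/N,1]$ and a margin $\delta\in(0,1/\kappa]$.

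The *surplus* of a rate is $s_{tkf}=u_{tkf}/L-1\in[0,\rho]$. For a possibly fractional selection $x$ in interval $t$, let
$$R_{tf}(x)=\frac1\tau\sum_ks_{tkf}x_{kf}.$$

**Algorithm Overview:** Algorithm 1 maintains two vectors in $[0,\rho]^m$. The vector $b_t$ estimates the surplus that an offline schedule needs. The vector $g_t$ estimates the load of measuring every flow in every slot. Algorithm 2 selects the flows within an interval.

### A. Provisioning with Two Estimates

The number of VMs is
$$y_{tf}=\Big\lceil L\min\big\{\rho\tau,\ \ \tau(g_{tf}+\delta),\ \ \tau(3+\kappa/2+\kappa b_{tf})+\kappa(\rho+1)\big\}\Big\rceil.\tag{7}$$

An alarm is *observed* if the algorithm measured that flow in the preceding slot. After interval $t$, let $X_t$ be the set of $(x_1,\dots,x_\tau)\in Q^\tau$ that satisfy $x_{k-1,f}+x_{kf}\ge1$ and equal 1 at all observed alarms. This set contains the selections of every feasible schedule. Define
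$$\begin{aligned}
F_t(b)&=c_2|b|+c_0\min\{|R_t(x)|:x\in X_t,\ R_t(x)\le b\},\\
F'_t(g)&=|g|\quad\text{if }\textstyle\tau Lg_f\ge\sum_ku_{tkf}\text{ for all }f.
\end{aligned}$$
Each function is $+\infty$ where its constraints cannot be met. The updates, taken over $[0,\rho]^m$, are
$$b_{t+1}=\arg\min_b\ \eta F_t(b)+\tfrac12\|b-b_t\|_2^2,\qquad g_{t+1}=\arg\min_g\ \eta F'_t(g)+\tfrac12\|g-g_t\|_2^2.\tag{8}$$
Let $\widetilde x_t$ attain the minimum in $F_t(b_{t+1})$. With the linear relaxation, each update is a convex quadratic program of polynomial size.

**Algorithm 1: Provisioning**

1. Set $b_1=g_1=0$.
2. For $t=1,\dots,N$:
   - Set $z_t=1$ if $t\ge2$ or $K>N-1$, and $z_t=0$ otherwise.
   - Provision $y_t$ by (7).
   - Run Algorithm 2.
   - Compute $b_{t+1}$ and $g_{t+1}$ by (8).

### B. Flow Selection within an Interval

We drop the index $t$ here. The sampling probability is $p(s)=\min\{1,\kappa/s\}$ in the randomized algorithm, with $p(0)=1$. In the deterministic algorithm it is $p(s)=\mathbf 1\{s\le\kappa\}$. Covers are priced by the potentials
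$$\varphi_f(S)=\exp(\mu S/B_f)+S/\tau,\qquad B_f=\tau(b_{tf}+\delta)+\rho,\qquad\mu=\frac{G}{\alpha(G+1)}.$$

**Algorithm 2: Flow Selection**

1. Set $S_f=0$ and $Z_{0f}=1$ for all $f$.
2. For $k=1,\dots,\tau$:
   - Draw independent bits $Z_{kf}$ with mean $p(s_{kf})$. Call $f$ *sampled* if $Z_{kf}=1$ or $Z_{k-1,f}=0$.
   - Obtain a cover from the oracle at prices $\pi_{kf}=\varphi_f(S_f+s_{kf})-\varphi_f(S_f)$. Add $s_{kf}$ to $S_f$ for each $f$ in the cover.
   - Activate the sampled flows, the cover, and the flows with an observed alarm.

## IV. Performance Analysis

**Preliminaries:** In Theorems 1 and 2, hidden constants may depend on $m,\rho,L,\alpha,\delta$ and $c_0,c_1,c_2$. They do not depend on $N,\tau,\eta$ or the input.

**Analysis Overview:** Theorem 1 treats the constraints and Theorem 2 the cost. Theorem 3 is the main result. Theorems 4 and 5 show that the other parts of Theorem 2 are also tight.

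**Theorem 1.** *On every input, Algorithm 1 satisfies (2)–(5). The expected number of intervals in which (1) fails is $O(\eta N+Ne^{-2\tau/\rho^2})$, and*
$$\mathbb E\sum_{t,f}[\ell_{tf}-y_{tf}]^+=O(\eta T+N).$$
*For the deterministic algorithm, the exponential term is absent.*

*Proof.* See Section IV-A. □

**Theorem 2.** *For every input and every feasible schedule $\mathcal S^*$, including the offline optimum, Algorithm 1 satisfies*

- (a) $\mathbb E[\mathcal P]\le(\kappa+6)\,\mathcal P(\mathcal S^*)+O(D/\eta+\eta T+N)$;
- (b) $\mathcal P\le(2+2\delta)\,\mathcal P(\mathcal S^*)+O((D+J)/\eta+\eta T+N)$;
- (c) $\mathcal P\le2\rho\,\mathcal P(\mathcal S^*)+O(\eta T+N)$.

*Moreover, $\kappa+6\le\sqrt{\sigma\rho}+O(\alpha\ln(\alpha m\rho))$, with an absolute hidden constant.*

*Proof.* See Section IV-B. □

Given a bound $D\le D_0=o(T)$, take $\eta=\sqrt{(D_0+\tau)/T}$. Then the overflow and the additive term in (a) are both $O(\sqrt{(D_0+\tau)T}+N)=o(T)$. The same applies to (b) when $D+J\le D_0$.

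**Theorem 3.** *Let $\gamma_\sigma(m,\rho)$ be the infimum of the attainable ratios, for randomized ($\sigma=1/4$) or deterministic ($\sigma=1$) algorithms of unrestricted running time. For $m\ge4$ and $\rho\ge2$,*
$$\gamma_\sigma(m,\rho)=\Theta\big(\min\{\rho,\sqrt\rho+\ln m\}\big),$$
*with absolute constants. As $(\ln m)/\rho\to0$,*
$$\gamma_\sigma(m,\rho)=(1+o(1))\,\frac{\ln m+\sqrt{\ln^2m+4\sigma\rho}}2.$$

*Proof.* See Section IV-C. □

**Theorem 4.** *For every $\gamma<2$, there are $m$ and $\rho$ for which $\gamma$ is not attainable. This holds even for randomized algorithms on inputs with $J=O(N)$.*

*Proof.* See Section IV-D. □

**Theorem 5.** *Give each flow a private switch, and let $L=c_2=1$ and $c_0=w_t=0$. Fix $\eta\in(0,1/2]$, $0\le\gamma\le\rho/8$ and $C\ge0$. Suppose that an online algorithm satisfies (2)–(5) and*
$$\mathrm{Vio}\le\eta mT,\qquad\mathbb E[\mathcal P]\le\gamma\,\mathcal P(\mathcal S^*)+CD+o(T)$$
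*for all inputs with $J=0$ and all feasible $\mathcal S^*$. Then $C+\gamma c_1\ge\rho/(8\eta)$.*

*Proof.* See Section IV-E. □

So the term $D/\eta$ has the right order in $\eta$. Taking $C=0$ and $\eta$ small shows that vanishing violation rules out the ratio $\rho/8$ against an unrestricted optimum.

### A. Proof of Theorem 1

We need one lemma for each component of the algorithm.

**Lemma 1.** *The sequence $b_t$ satisfies the following.*

1. *For each $f$, $\sum_t[b_{t+1,f}-b_{tf}]^+\le\rho+\eta N$.*
2. *For any $b^*_1,\dots,b^*_N\in[0,\rho]^m$, with $b^*_0=0$,*
$$\sum_tF_t(b_{t+1})\le\sum_tF_t(b^*_t)+\frac{2\rho}\eta\sum_t\big|[b^*_t-b^*_{t-1}]^+\big|.$$

*The same holds for $g_t$ and $F'_t$.*

*Proof.* Both $F_t$ and $F'_t$ are closed, convex, and finite at $\rho\mathbf 1$. Raising one coordinate by $a$ raises either function by at most $a$. We use only these properties.

If $b_{t+1,f}<b_{tf}-\eta$, raising $b_{t+1,f}$ slightly would lower the objective in (8). So a coordinate falls by at most $\eta$ per step. It stays in $[0,\rho]$, which gives part 1.

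The objective in (8) is 1-strongly convex. Hence
$$2\eta\big(F_t(b_{t+1})-F_t(b^*_t)\big)\le\|b^*_t-b_t\|_2^2-\|b^*_t-b_{t+1}\|_2^2.$$
Since $b^*_0=b_1=0$, the sum of the right sides is at most
$$\sum_t\big(\|b^*_t-b_t\|_2^2-\|b^*_{t-1}-b_t\|_2^2\big)\le2\rho\sum_t\|b^*_t-b^*_{t-1}\|_1.$$
A nonnegative sequence that starts at zero has total variation at most twice its total increase. This gives part 2. □

In a fixed interval, let $H_f$ be the sum of $s_{kf}$ over the slots in which $f$ is sampled. Its distribution depends only on the rates.

**Lemma 2.** *For every fractional $x$ with $x_{k-1,f}+x_{kf}\ge1$ for $2\le k\le\tau$,*
$$\mathbb E[H_f]\le\kappa\lceil\tau/2\rceil+(1+\sigma\rho/\kappa)\,\tau R_{tf}(x).$$
*Also, $\Pr(H_f>\mathbb E[H_f]+\tau)\le e^{-2\tau/\rho^2}$.*

*Proof.* Both sampling rules satisfy
$$s\,p(s)\le\kappa,\qquad1-p(s)\le\sigma s/\kappa.$$
For the randomized rule, the second inequality follows from $\kappa/s+s/(4\kappa)\ge1$.

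Drop the index $f$, and put $s_0=0$ and $x_0=1$. The expected contribution of slot $k$ is at most $s_k$. By a union bound, it is also at most $\kappa+\sigma\rho s_{k-1}/\kappa$. Average these two bounds with weights $x_k$ and $1-x_k$, and use $1-x_k\le x_{k-1}$. The contribution is then at most
$$x_ks_k+\kappa(1-x_k)+(\sigma\rho/\kappa)\,x_{k-1}s_{k-1}.$$
Pairing adjacent slots gives $\sum_k(1-x_k)\le\lceil\tau/2\rceil$. Summing proves the first claim.

Changing $Z_k$ from 0 to 1 can only add slot $k$ and remove slot $k+1$. So it changes $H_f$ by at most $\rho$. McDiarmid's inequality [19] states that a function of $\tau$ independent variables, with differences bounded by $\rho$, exceeds its mean by $a$ with probability at most $e^{-2a^2/(\tau\rho^2)}$. Take $a=\tau$. □

**Lemma 3.** *Suppose that $x\in X_t$ and $R_t(x)\le b_t+\delta\mathbf 1$. Then the final counters of Algorithm 2 satisfy*
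$$S_f\le\Lambda B_f\ \text{ for all }f,\qquad|S|\le m\tau+\alpha\tau|R_t(x)|.$$

*Proof.* Let $V_f=\exp(\mu S_f/B_f)$ at the end of the interval. By convexity, $\pi_{kf}\le s_{kf}\varphi_f'(S_f+\rho)$. In slot $k$, the total potential rises by the price of the chosen cover, which is at most $\alpha\sum_f\pi_{kf}x_{kf}$. Summing over slots gives
$$|V|+\frac{|S|}\tau-m\le\alpha\sum_f\tau R_{tf}(x)\Big(\frac\mu{B_f}V_fe^{\mu\rho/B_f}+\frac1\tau\Big).$$
We have $\tau R_{tf}(x)\le B_f-\rho$ and $\mu\le1$. Also, $(1-a)e^a\le1$ for all $a$. Taking $a=\rho/B_f$ bounds the right side by $\alpha\mu|V|+\alpha|R_t(x)|$. Since $1-\alpha\mu=1/(G+1)$,
$$\frac{|V|}{G+1}+\frac{|S|}\tau\le m+\alpha|R_t(x)|\le e^G.$$
This proves the bound on $|S|$. As $G\ge1$, it also gives
$$S_f/B_f\le\alpha(1+1/G)\big(G+\ln(G+1)\big)\le\Lambda.\qquad□$$

*Proof of Theorem 1.* Every slot contains a cover. If $f$ is inactive in slot $k-1$, then $Z_{k-1,f}=0$, so $f$ is sampled in slot $k$. If it is active, any alarm in slot $k$ is observed and served. Thus (6) holds. The choice of $z$ gives the rest of (3) and (4).

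Call interval $t$ *regular* if
$$b_{t+1}\le b_t+\delta\mathbf 1,\qquad g_{t+1}\le g_t+\delta\mathbf 1,\qquad H_f\le\mathbb E[H_f]+\tau\ \text{ for all }f.$$
By Lemmas 1 and 2, the expected number of irregular intervals is at most
$$2m(\rho+\eta N)/\delta+mNe^{-2\tau/\rho^2}.\tag{9}$$
The last term is absent in the deterministic case.

Consider a regular interval, and write $R=R_t(\widetilde x_t)$. Then $R\le b_{t+1}\le b_t+\delta\mathbf 1$, so Lemma 3 applies. The first bound in Lemma 2 holds for all $x$ at once, so it applies to the random point $\widetilde x_t$. The observed alarms of $f$ have total surplus at most $\tau R_f$, since $\widetilde x_t$ equals 1 there. Therefore
$$\ell_{tf}/L\le\tau+H_f+\tau R_f+S_f\le2\tau+\kappa\lceil\tau/2\rceil+(2+\sigma\rho/\kappa)\tau R_f+S_f.\tag{10}$$
Now use $\tau R_f\le B_f$, $S_f\le\Lambda B_f$, the equation defining $\kappa$, and $\kappa\delta\le1$. We obtain
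$$\ell_{tf}/L\le2\tau+\kappa\lceil\tau/2\rceil+\kappa B_f\le\tau(3+\kappa/2+\kappa b_{tf})+\kappa(\rho+1).$$
We also have $\ell_{tf}/L\le\rho\tau$ and $\ell_{tf}/L\le\tau g_{t+1,f}\le\tau(g_{tf}+\delta)$. So (7) satisfies (1) in every regular interval.

An irregular interval has overflow $O(\tau)$. The theorem follows from (9), because $\eta N\ge1$ and $\tau e^{-2\tau/\rho^2}=O(1)$. □

### B. Proof of Theorem 2

*Proof.* The algorithm's aggregation cost is at most that of $\mathcal S^*$. By (7),
$$[y_{t+1,f}-y_{tf}]^+\le1+\tau L\big([g_{t+1,f}-g_{tf}]^++\kappa[b_{t+1,f}-b_{tf}]^+\big).$$
Since $|y_1|=O(\tau)$, Lemma 1 bounds the switching cost by $O(\eta T+N)$. It remains to bound $\sum_t(c_0|\ell_t|+c_2|y_t|)$. From (6), the benchmark satisfies
$$y^*_{tf}\ge\ell^*_{tf}\ge L\lfloor\tau/2\rfloor+\tau LR_{tf}(x^*_t).\tag{11}$$

**Part (a).** In a regular interval, sum (10) over $f$. Use the bound on $|S|$ in Lemma 3, together with $\alpha\le\Lambda$. This gives
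$$|\ell_t|\le(\kappa+6)\,\tau L\big(m/2+|R_t(\widetilde x_t)|\big)+O(1).$$
In every interval, (7) gives
$$|y_t|\le(\kappa+6)\,\tau L\big(m/2+|b_t|\big)+O(1).$$
By (9), irregular intervals add $O(\eta T+N)$ in expectation. Since $b_1=0$, we have $\sum_t|b_t|\le\sum_t|b_{t+1}|$. Hence
$$\mathbb E\sum_t(c_0|\ell_t|+c_2|y_t|)\le(\kappa+6)\,\tau L\ \mathbb E\sum_t\big(m/2+F_t(b_{t+1})\big)+O(\eta T+N).$$

Apply Lemma 1 on each sample path with
$$b^*_{tf}=\min\Big\{\rho,\ \frac{[y^*_{tf}-L\lfloor\tau/2\rfloor]^+}{\tau L}\Big\}.$$
This sequence has total increase at most $D/(\tau L)$. By (11), $R_t(x^*_t)\le b^*_t$, and so
$$\tau L\big(m/2+F_t(b^*_t)\big)\le c_0|\ell^*_t|+c_2|y^*_t|+mL/2.$$
Part (a) follows. The term in $D$ is $2\rho(\kappa+6)D/\eta$.

**Part (b).** By (6), each slot after the first that the benchmark skips follows a slot that it measures. Therefore
$$\ell_{tf}\le\sum_ku_{tkf}\le2\ell^*_{tf}+J_{tf}+\rho L.$$
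This bounds the telemetry cost. It also shows that $F'_t$ is finite at
$$g^*_{tf}=\min\Big\{\rho,\ \frac{2y^*_{tf}+J_{tf}+\rho L}{\tau L}\Big\}.$$
This sequence has total increase at most $(2D+J+m\rho L)/(\tau L)$. Lemma 1, with $g_1=0$ and $1/\eta\le N$, gives
$$\tau L\sum_t|g_t|\le2\sum_t|y^*_t|+O\big((D+J)/\eta+N\big).$$
Finally, $y_{tf}\le\tau L(g_{tf}+\delta)+1$, and (11) gives $\delta\tau L\le2\delta y^*_{tf}+\delta L$.

**Part (c).** Both $\ell_{tf}$ and $y_{tf}$ are at most $\rho\tau L+1$. Both $\ell^*_{tf}$ and $y^*_{tf}$ are at least $L(\tau-1)/2$.

The last statement of the theorem follows from $\kappa\le\Lambda+2+\sqrt{\sigma\rho}$. □

### C. Proof of Theorem 3

**Upper bounds.** Use the exact oracle and $\eta=N^{-1/2}$. For a benchmark with constant provisioning, we may assume $y^*_{tf}\le\lceil\rho\tau L\rceil$, so $D=O(\tau)$. By Theorems 1 and 2, $\min\{2\rho,\kappa+6\}$ is attainable. Since $\Gamma_\sigma$ is 1-Lipschitz,
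$$\kappa+6\le\Gamma_\sigma(\ln m)+O\big(\ln\rho+\ln(1+\ln m)\big).$$
This gives both upper bounds, because $\Gamma_\sigma(\ln m)\ge\sqrt\rho/2$.

**A reduction for the lower bounds.** Take $L=c_2=1$, $c_0=w_t=K=0$ and $d\equiv\theta$, so there are no alarms.

**Lemma 4.** *Suppose that a random procedure generates the rates of one interval, together with a flow $W$ that is uniform on a fixed set of $m'$ flows. Against a deterministic algorithm, the rates may react to its flow selections. Suppose that:*

1. *some selection satisfying (2) and (6) always has all loads at most $Y=\Theta(\tau)$;*
2. *every online selection rule has $\mathbb E[\ell_W]\ge Y'$.*

*Then every attainable ratio is at least $(m'/m)\liminf_{\tau\to\infty}Y'/Y$.*

*Proof.* Run the procedure with fresh randomness in each interval. Each outcome is a fixed input, so the algorithm's guarantees apply to it. Averaging the bound on $\mathrm{Vio}$ gives
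$$\sum_t\mathbb E[y_{tW_t}]\ge NY'-o(T).$$
The flow $W_t$ is independent of $y_t$, so $\mathbb E[y_{tW_t}]\le\mathbb E|y_t|/m'$. The algorithm thus pays at least $m'NY'-o(T)$. Constant provisioning at $\lceil Y\rceil$ is feasible and costs $mNY+o(T)$. □

We now build one interval in two phases. The first concentrates covering load on $W$. The second charges the same flow for the trigger constraint.

**The network.** Fix a small $\varepsilon>0$, and let $\rho$ be large in terms of $\varepsilon$. Choose an integer $\Delta\ge8$ such that $q=2^\Delta$ satisfies
$$(1-3/\Delta)\ln(q/\Delta)\ge(1-\varepsilon)\ln q.$$
Let $h$ be the largest positive integer with $q^h\le\varepsilon m$ and $hq^2\le\varepsilon^2\rho$. If there is none, let $h=0$. Put $\lambda=h\ln q$, so that
$$\lambda\ge\min\{\ln m,\ \varepsilon^2\rho/q^2\}-O_\varepsilon(1).\tag{12}$$

Arrange $m'\ge(1-\varepsilon)m$ of the flows in $\lfloor m/q^h\rfloor$ disjoint copies of the grid $\mathbb Z_q^h$. The *parity* of a flow is that of its copy number plus its coordinate sum. Leftover flows get any parity. There are two kinds of switches:

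- one for every $\Delta$-subset of an axis-parallel line that contains at least two flows of each parity, passed by exactly those flows;
- one passed by all flows.

Since $m\ge4$, every switch has at least two flows of each parity.

Fix $\beta\in[1,1/\varepsilon]$, to be chosen later, and let $r=\lfloor\beta\tau/(2\rho)\rfloor$. All rates are 1 unless stated otherwise.

**Phase 1.** Choose a copy uniformly. The coordinates of $W$ in that copy are generated in rounds $j=1,\dots,h$. Round $j$ starts with $A=\mathbb Z_q$ and repeats the following step while $|A|\ge\Delta$.

1. Draw a uniform $\Delta$-subset $I$ of $A$.
2. For each $\chi\in\mathbb Z_q$, play $r$ pairs of slots. In the first slot of each pair, give rate $\rho$ to the flows of the chosen copy with
$$f_i=W_i\ \ (i<j),\qquad f_j\in I,\qquad\textstyle\sum_{i>j}f_i\equiv\chi\pmod q.$$
Call these flows *heavy*.
3. Delete a uniform element of $I$, the *victim*, from $A$.

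At the end of the round, draw $W_j$ uniformly from $A$. By symmetry, $W$ is uniform on the $m'$ flows. The phase has at most $2hq^2r\le\varepsilon\tau$ slots.

*Offline load.* Activate every flow except the heavy flows whose $j$th coordinate is not the victim. In the second slot of each pair all flows are active, so (6) holds.

A switch with only heavy flows cannot lie in a direction $i<j$, since that coordinate is fixed. It cannot lie in a direction $i>j$, since the coordinate sum is fixed. So it lies in direction $j$, its $j$th coordinates form $I$, and the victim covers it.

Once a heavy flow carries the victim, it is never heavy in a later step. So each flow is active at rate $\rho$ in at most $r$ slots, and $W$ in none. The load is at most $\varepsilon\tau$ on $W$, and at most $\varepsilon\tau+\beta\tau/2$ on every other flow.

*Online load.* Call $I$ *balanced* if it has at least two elements of each parity. Marginally, $I$ is a uniform $\Delta$-subset of $\mathbb Z_q$. Its number of even elements has mean $\Delta/2$ and variance at most $\Delta/4$. By Chebyshev's inequality, $I$ is unbalanced with probability at most $\Delta/(\Delta-2)^2\le2/\Delta$.

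Consider a step with $|A|=a$ and balanced $I$. For each choice of the coordinates after $j$, the corresponding $\Delta$ flows share a switch and are heavy together in $r$ slots. The algorithm puts total load at least $r\rho$ on them.

Condition on the history through these slots. Each element of $I$ equals $W_j$ with probability $(1-1/\Delta)/(a-1)$. The later coordinates of $W$ are uniform and independent of $W_j$. So the step adds at least $r\rho(1-1/\Delta)/(a-1)$ to the conditional expected load of $W$.

Summing over all steps and rounds, the expected load of $W$ is at least
$$r\rho h\Big(1-\frac3\Delta\Big)\sum_{a=\Delta}^q\frac1{a-1}\ge(1-\varepsilon)\,\beta\lambda\,\frac\tau2-O(1).\tag{13}$$

**Phase 2.** Flow $W$ now receives a sequence of *probes*. A *calm* probe has rates $(u,1)$, and a *spiked* probe has rates $(u,\rho,1)$. Slots left over after the last probe have rate 1.

*Offline load.* Activate each flow other than $W$ in the slots of its own parity. These flows cover every switch without $W$, and each receives load at most $\tau/2+1$.

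Activate $W$ in the last slot of each probe, in the first slot of each spiked probe, and in every second leftover slot. This satisfies (6). The load of $W$ is at most $\tau/2+1+U$, where $U$ is the sum of $u$ over the spiked probes.

Both constructions below ensure $U\le\beta\tau/2+o(\tau)$. Hence, over the two phases, we may take
$$Y=(1+\beta+2\varepsilon)\,\tau/2+o(\tau).$$
Let $\nu_0=\lfloor(1-2\varepsilon)\tau/2\rfloor$.

*Randomized algorithms.* Put $u=\sqrt{\beta\rho}$. Play $\nu_0$ probes, each spiked independently with probability $u/\rho$. Stop early if the number of spikes reaches $\nu_0u/\rho+\tau^{2/3}$. By Chebyshev's inequality, this has probability $o(1)$.

The stopping rule gives the bound on $U$. For large $\rho$ and $\tau$, the probes fit in $(1-\varepsilon)\tau$ slots.

An algorithm that measures the first slot of a probe pays $u$. Otherwise (6) forces it to measure the second slot, at expected load at least $(u/\rho)\rho=u$. So the expected load of $W$ in this phase is at least
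$$(1-2\varepsilon)\sqrt{\beta\rho}\,\frac\tau2-o(\tau).$$

*Deterministic algorithms.* Keep a state $(\nu,B)$, starting at $(\nu_0,B_0)$ with $B_0=\beta\tau/2$. While $\nu\ge\varepsilon\nu_0$ and $B\ge\varepsilon B_0$, start a probe with $u=\sqrt{\rho B/\nu}$.

- If the algorithm measures the first slot, make the probe calm and decrease $\nu$ by 1. The algorithm pays at least $u$.
- Otherwise, make the probe spiked and decrease $B$ by $u$. The algorithm pays at least $\rho$.

For large $\tau$, we have $\sqrt{\varepsilon\rho}\le u\le\sqrt{2\rho}/\varepsilon$, so $u\in[1,\rho]$. Also, $B$ stays positive, so $U\le B_0$. There are at most $\nu_0$ calm probes and $B_0/\sqrt{\varepsilon\rho}$ spiked ones. For large $\rho$, they fit in $(1-\varepsilon)\tau$ slots.

Let $\Psi=2\sqrt{\rho\nu B}$. A calm probe lowers $\Psi$ by at most $\sqrt{\rho B/(\nu-1)}=(1+o(1))u$. A spiked probe lowers it by at most $u\sqrt{\rho\nu/(B-u)}=(1+o(1))\rho$. Both estimates are uniform as $\tau\to\infty$, since $\nu$ and $B$ are $\Omega(\tau)$.

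At the end, $\Psi$ is at most $\sqrt\varepsilon$ times its initial value. So the load of $W$ in this phase is at least
$$(1-\sqrt\varepsilon)\sqrt{1-2\varepsilon}\cdot2\sqrt{\beta\rho}\,\frac\tau2-o(\tau).$$

**Combining the phases.** In both cases, (13) and Lemma 4 give
$$\gamma_\sigma(m,\rho)\ge\big(1-O(\sqrt\varepsilon)\big)\,\frac{\beta\lambda+2\sqrt{\sigma\beta\rho}}{1+\beta},\tag{14}$$
with an absolute hidden constant.

Write $\Gamma=\Gamma_\sigma(\lambda)$ and $\beta_0=\Gamma^2/(\sigma\rho)\ge1$. Then $\lambda=\Gamma(1-1/\beta_0)$.

- If $\beta_0\le1/\varepsilon$, choose $\beta=\beta_0$. The fraction in (14) equals $\Gamma$.
- Otherwise, choose $\beta=1/\varepsilon$. The fraction is at least $\lambda/(1+\varepsilon)\ge\Gamma(1-\varepsilon)/(1+\varepsilon)$.

Thus $\gamma_\sigma(m,\rho)\ge(1-O(\sqrt\varepsilon))\,\Gamma_\sigma(\lambda)$ for all $\rho\ge\rho_0(\varepsilon)$ and $m\ge4$.

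If $(\ln m)/\rho\to0$, then $\rho\to\infty$, and (12) gives $\Gamma_\sigma(\lambda)\ge\Gamma_\sigma(\ln m)-O_\varepsilon(1)$. Letting $\varepsilon\to0$ proves the asymptotic formula.

For one fixed small $\varepsilon$, (12) and $\Gamma_\sigma(\lambda)\ge\max\{\lambda,\sqrt\rho/2\}$ give $\Omega(\min\{\rho,\sqrt\rho+\ln m\})$ for large $\rho$. For bounded $\rho$, it suffices that $\gamma_\sigma\ge1$. This holds because, with private switches and only telemetry priced, all schedules have the same cost. □

### D. Proof of Theorem 4

*Proof.* We apply Lemma 4 with new parameters $q,h\ge2$. The flows are $\mathbb Z_q^h$. Every two flows that differ in exactly one coordinate share a switch of their own. Draw $W$ uniformly, and let $r=\lfloor\tau/(hq)\rfloor$.

For $j=1,\dots,h$ in order, and for each $\chi\in\mathbb Z_q$, play a block of $r$ slots. In this block, a flow is heavy if $f_i=W_i$ for $i<j$ and $\sum_{i>j}f_i\equiv\chi$. Heavy flows have rate $\rho$, and all other rates are 1. The number of blocks per interval is fixed, so $J=O(N)$.

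Two heavy flows share a switch only if they differ in coordinate $j$. So the heavy flows with $f_j=W_j$ share no switch. Offline, skip these flows in slots $1,3,\dots,2\lfloor r/2\rfloor-1$ of the block, and activate everything else. This satisfies (2) and (6).

A flow is heavy in at most one block for each $j$. In all but at most one of its heavy blocks, it has $f_j=W_j$. Hence we may take
$$Y=\tau+\rho\big(h\lceil r/2\rceil+r\big).$$

For each $j$, the line through $W$ in direction $j$ is heavy in one block. In each slot, the algorithm activates at least $q-1$ flows of this line. The coordinate $W_j$ is independent of the line and of all rates through that block. So we may take $Y'=(1-1/q)h\rho r$.

By Lemma 4, every attainable ratio is at least
$$\frac{1-1/q}{1/2+1/h+q/\rho}.$$
This tends to 2 as $q$, $h$ and $\rho/q$ grow. □

### E. Proof of Theorem 5

*Proof.* Every flow must be active in every slot. Independently for each interval, set all rates to $\rho$ with probability $2\eta/\rho$, and to 1 otherwise. Then $J=0$, and $y_t$ is independent of the choice for interval $t$. Averaging the violation bound gives
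$$\frac{2\eta}\rho\sum_t\big(m\rho\tau-\mathbb E|y_t|\big)\le\eta mT.$$
So the algorithm's expected cost is at least $m\rho T/2$.

Take $y^*_{tf}=\lceil\ell_{tf}\rceil$. Its expected operating cost is at most $2mT+o(T)$, and $\mathbb E[D]\le2\eta mT+o(T)$. Averaging the cost guarantee gives
$$\rho/2\le2\gamma+2\eta(C+\gamma c_1).$$
Since $\gamma\le\rho/8$, the claim follows. □

**Remark.** Our results concern constraint (3) exactly as formulated in [1]. The informal description there also suggests a one-sided variant, $x_{t,k-1,f}\,d_{t,k-1,f}-\theta\le Mx_{tkf}$. For that variant, no ratio below $\rho/2$ is attainable.

To see this, price only telemetry and let two flows pass one switch. Both have rate 1 in the first slot. One of them, chosen uniformly, has $d>\theta$ throughout and rate $\rho$ from the second slot on. The algorithm selects it with probability at least $1/2$ and must then keep it. The benchmark uses the other flow at rate 1.

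## V. Related Work

We group earlier work into three categories.

### A. Telemetry and Federated Learning

INT-path [3] plans probe routes, and PINT [4] limits the information added to each packet. The closest work is Jin et al. [1], whose formulation we use. They combine lazy switching, primal-dual learning and dependent rounding.

Besides the ratio, our guarantees differ from theirs in two ways. They allow a sublinear shortfall in the convergence constraint, while we meet it exactly. They also bound the expected capacity violation of every interval sublinearly, under Slater-type assumptions. Without those assumptions, we obtain zero violation in most intervals, although an exceptional interval can overflow by order $\tau$.

### B. Online Optimization with Long-Term Constraints

Chen et al. [6] bound dynamic regret and violation by the variation of minimizers and constraints. The telescoping argument in Lemma 1 goes back to Zinkevich [7]. Recent work [8–10] gives strong regret and violation bounds for adversarial constraints against a fixed comparator. Liu et al. [13] study provisioning and scheduling on two time scales with a Markov lower level, against a fixed budget and policy. Competitive ratios with switching costs are known for fractional covering [11] and for a long-term demand constraint [12], when each decision follows its input.

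These results do not determine the ratio for $\mathbb P$. Here capacity is committed in advance, and the benchmark selects flows with full knowledge of each interval. Theorem 3 shows that a multiplicative loss is then unavoidable.

### C. Online Search and Load Balancing

The threshold rule and the spike argument come from online search [14]. Lorenz et al. [15] showed that minimum search over a price range $\rho$ has ratio $\Theta(\sqrt\rho)$ even with randomization. The exponential potential in Lemma 3 is due to Aspnes et al. [16]. Phase 1 adapts the elimination adversary of Azar et al. [17] to a fixed network, where it must run in parallel and respect the trigger constraint.

These works treat the two effects separately. In $\mathbb P$, both are charged to the same offline surplus, which yields the equation $\Gamma=\ln m+\sigma\rho/\Gamma$.

## VI. Conclusion

For the telemetry and federated learning program of Jin et al., against slowly re-provisioned schedules, the best competitive ratio is $\Theta(\min\{\rho,\sqrt\rho+\ln m\})$. We determined its leading constant when $\ln m=o(\rho)$, for both randomized and deterministic algorithms. When the rates also vary slowly within intervals, the best ratio over all networks is 2. Two questions remain open: the leading constant when $\ln m$ is of order $\rho$ or larger, and the exact price of polynomial running time in the logarithmic term.
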